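# Minimax estimation of the mean integrated squared error for log-concave and other shape-restricted densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M(h)$ be the MISE of a univariate kernel density estimator with bandwidth $h$ and a sufficiently regular kernel of order $s$. We ask how well $M(h)$ can be estimated, in relative error and for all $h>0$ at once, when no derivative of the density is assumed bounded. For $s=2$, the minimax relative error over all log-concave densities has exact order $n^{-3/35}$. We also treat uniformly bounded densities, with $\int f^2$ bounded below, whose $r$th derivative keeps its sign between at most $k$ break points, for fixed $k\ge r+3$. If $s<2r$, we find the exact minimax rate. If $s\ge 2r$, no estimator is ratio consistent at every density of the class. Yet for $s=2r$, which covers nonnegative kernels and densities with boundedly many modes, the limiting relative error can be brought below any prescribed positive number at every density of the class. The optimal rates are attained by an explicit estimator, and also by a smooth bootstrap from a data-dependent normal mixture.

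**Keywords and Phrases:** Kernel density estimator, MISE, smooth bootstrap, log-concavity, unimodality, minimax rate.

**AMS Subject Classification:** 62G07, 62G09, 62C20.

## 1 Introduction

Let $X_1,\dots,X_n$ be i.i.d. with density $f$ on the real line. For a kernel $K$ and a bandwidth $h>0$, put $K_h(y)=K(y/h)/h$ and
$$f_{n,h}(y)=\frac1n\sum_{i=1}^nK_h(y-X_i),\qquad \mathrm{ISE}(h)=\|f_{n,h}-f\|^2,\qquad M(h)=M_f(h)=E\,\mathrm{ISE}(h),$$
where $\|\cdot\|$ is the $L^2$ norm. The curve $M$ tells the user how accurate each of the estimates $f_{n,h}$ is. Its size varies by powers of $n$ with $h$ and $f$, so we judge an estimator $\hat M$ by
$$R_n(\hat M,f)=E_f\Big[1\wedge\sup_{h>0}\Big|\frac{\hat M(h)}{M(h)}-1\Big|\Big].$$

Bootstrap estimators of $M$ were studied by Taylor (1989), Faraway and Jhun (1990), Hall (1990), and Hall, Marron and Park (1992), mainly as tools for choosing $h$. Bose and Dutta made the value of $M$ the target. For a fixed density with more than $s$ derivatives, and suitable bandwidth sequences $h_n$, they bound the mean squared relative error of the smooth bootstrap by $O(h_n)$. Their stated concerns are wider: the whole range of bandwidths, and densities with skewness, several modes or spikes. This raises the question studied here. *Can the MISE curve be estimated from knowledge of the shape of $f$ alone, and how accurately?*

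We answer it for every kernel order and every order of shape restriction. For second order kernels satisfying Assumption B below, the answer is as follows. Except in the log-concave case, $\sup f$ is bounded above and $\int f^2$ is bounded below. Jumps and arbitrarily narrow spikes are allowed.

| Restriction on $f$ | Best possible relative error |
|---|---|
| Boundedly many modes | In the limit, below any prescribed $\varepsilon>0$ at every $f$, but not zero at every $f$ |
| Log-concave, or at most $k+1\ge3$ convex or concave pieces | Minimax order $n^{-3/35}$ |
| $f^{(r)}$ of one sign on each of at most $k+1\ge r+4$ pieces, $r\ge3$ | Minimax order $n^{-1/10}$ |

To our knowledge these results are new. They rest on two arguments.

* The upper bounds use a deterministic inequality, Lemma 4. Under a shape restriction, it bounds the fine structure of $f$ that the sample cannot detect by a fraction of the MISE *of that same $f$*.
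* The main lower bound hides many corners at random locations and rounds them in two ways that the data cannot tell apart.

Several ingredients are borrowed. Cross-validation (Rudemo (1982), Bowman (1984)) estimates $M(h)-\int f^2$, and Stone (1984) showed that its error is negligible apart from a term free of $h$. Lemma 2 is a version of his result with a rate. Estimation of $\int f^2$ by U-statistics is developed in Bickel and Ritov (1988) and Laurent (1996). Cai and Low (2005) combined quadratic estimation at coarse scales with thresholding at fine scales. Our lower bounds use moment matching, as in Lepski, Nemirovski and Spokoiny (1999), random signs, as in Bickel and Ritov (1988), and a diagonal construction in the style of Devroye (1983).

The closest related results bound the error rather than estimate it. Hjort and Ushakov give finite sample upper bounds for the MISE. Robins and van der Vaart (2006) construct adaptive $L^2$ confidence balls under smoothness bounds, and Nickl and Szabó (2016) do so under self-similarity. Dümbgen (2003) and Bellec (2016) construct confidence sets in shape-restricted regression. These sets have the right order of size, whereas we seek the error up to a factor $1+o(1)$.

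Section 2 defines the estimator and states the theorems. Section 3 gives the bootstrap version, and Section 4 contains the proofs.

## 2 Main results

Fix integers $k\ge r\ge1$ and a number $A\ge4$. Let $\mathcal D(A)$ be the set of densities with $f\le A$ and $\int f^2\ge1/A$. Let $\mathcal L$ be the set of all log-concave densities. Write $\phi_g(t)=\int e^{\mathrm ity}g(y)\,dy$, and let $H^s$ be the Sobolev space of functions with $s$ derivatives in $L^2$.

**Assumption A** (the class of densities). The class $\mathcal C$ is one of the following.

(i) $\mathcal F_r(k,A)$, the set of $f\in\mathcal D(A)$ for which there are at most $k$ *break points* such that, on each complementary open interval, the distribution $f^{(r)}$ is a nonnegative or a nonpositive measure.

(ii) $\mathcal L\cap\mathcal D(A)$. In this case $r=2$.

**Assumption B** (the kernel). $K$ is symmetric and absolutely continuous, $\int K=1$, and $K$ and $yK'(y)$ are square integrable. For an even integer $s\ge2$, we have $\int(1+|y|^s)(|K|+|yK'|)\,dy<\infty$, the moments of $K$ of orders $1,\dots,s-1$ vanish, and the moment of order $s$ does not. Finally, $\phi_K(t)\ne1$ for $t\ne0$.

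**Remark 1.** (i) $\mathcal F_1(1,A)$ is the set of unimodal members of $\mathcal D(A)$. For every $r$, the uniform, exponential and Laplace densities, all histograms with finitely many bins and all finite normal mixtures lie in $\mathcal F_r(k,A)$ for suitable $k$ and $A$.

(ii) Assumption B holds for the normal, Epanechnikov, biweight and triangular kernels, and for Gaussian-based kernels of every order. It excludes the uniform kernel.

**The estimator.** Let $H=(1-1/n)K*K-2K$. The cross-validation criterion is
$$\mathrm{UCV}(h)=\frac{\|K\|^2}{nh}+\frac1{n(n-1)}\sum_{i\ne j}H_h(X_i-X_j).$$
We add to it an estimate of $\int f^2$.

When $\lambda\le1$ is a power of two, let $\Pi_\lambda(y,z)$ be the kernel of the orthogonal projection onto the functions that are polynomials of degree at most $s$ on each dyadic interval of length $\lambda$. For a dyadic interval $I$, consider the functions on $I$ that are polynomials of degree at most $s$ on each half and are orthogonal to all polynomials of degree at most $s$. Let the vector $\psi_I$ list an orthonormal basis of this space (Alpert (1993)). Then $|\psi_I|\le C|I|^{-1/2}$. Put
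$$\beta_I=\int\psi_If,\qquad \hat\beta_I=\frac1n\sum_i\psi_I(X_i),\qquad \tau=\frac{(\log n)^2}{\sqrt n},$$
so that $\|f-\Pi_\lambda f\|^2=\sum_{|I|\le\lambda}|\beta_I|^2$. Define
$$\hat\theta(\lambda)=\frac1{n(n-1)}\sum_{i\ne j}\Pi_\lambda(X_i,X_j)+\sum_{1/n\le|I|\le\lambda}|\hat\beta_I|^2\,1\{|\hat\beta_I|>\tau\}.$$
Let
$$b=n^{-1/(2s+1)},\qquad p=r\wedge s,\qquad \Delta(h)=(h\wedge b)\,b^{s/p-1}.$$
Given $x>0$, let $\lambda(h)$ be the largest power of two not exceeding $x\Delta(h)$. Our estimator is
$$\hat M_x(h)=\mathrm{UCV}(h)+\hat\theta(\lambda(h)).$$
It does not involve $k$, $A$ or the break points.

For the class $\mathcal L$ we first fix the scale. Let $\hat\sigma$ be the sample interquartile range, rounded down to a power of two. Compute $\hat M_x$ from the data $X_i/\hat\sigma$, with $r=s=2$ and $x=n^{-1/35}$, and set $\hat M_{\mathcal L}(h)=\hat\sigma^{-1}\hat M_x(h/\hat\sigma)$.

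Infima below are over all estimators.

**Theorem 1.** *Under Assumption B with $s=2$,*
$$\inf_{\hat M}\sup_{f\in\mathcal L}R_n(\hat M,f)\ \asymp\ \sup_{f\in\mathcal L}R_n(\hat M_{\mathcal L},f)\ \asymp\ n^{-3/35},$$
*with constants depending only on $K$. The same holds with $\mathrm{ISE}(h)$ in place of $M(h)$ in the definition of $R_n$.*

**Theorem 2.** *Let Assumptions A and B hold.*

*(i) If $r\le s<2r$, then*
$$\inf_{\hat M}\sup_{f\in\mathcal C}R_n(\hat M,f)\asymp n^{-a},\qquad a=\frac{(2r-s)(2r-1)}{r(4r-1)(2s+1)}.$$
*The rate is attained by $\hat M_x$ with $x=b^{(2-s/r)/(4r-1)}$.*

*(ii) If $r>s$ and $k\ge r+3$, the minimax risk has exact order $n^{-1/(4s+2)}$. The rate is attained by $\hat M_1$.*

*Both lower bounds hold already for estimating the single value $M(b)$.*

**Theorem 3.** *Let Assumptions A and B hold with $s=2r$.*

*(i) For each $\alpha\in(0,1)$ there are an estimator $\tilde M$ and a constant $C_\alpha$, depending also on $K$ and $\mathcal C$, such that for all large $n$,*
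$$\inf_{f\in\mathcal C}P_f\{M(h)\le\tilde M(h)\le C_\alpha M(h)\text{ for all }h>0\}\ge1-\alpha .$$

*(ii) There is a constant $C$ such that, for every fixed $x\ge1$,*
$$\sup_{f\in\mathcal C}\limsup_{n\to\infty}R_n(\hat M_x,f)\le Cx^{-1/2}.$$

**Theorem 4.** *Let Assumptions A and B hold with $s\ge2r$, and let $T_n$ be any estimator. Suppose that for each $f\in\mathcal C\cap H^s$ there is a constant $C_f>0$ with*
$$P_f\{|T_n|>C_f\,n^{-4r/(4r+1)}\}\to0. \tag{1}$$
*Then there is a fixed $f\in\mathcal C$ for which $T_n/M(b)\to0$ in probability along a subsequence.*

**Remark 2.** (i) For $f\in H^s$ we have $M(b)=O(n^{-2s/(2s+1)})$. So if $s\ge2r$, ratio consistency implies (1), and no estimator is ratio consistent at every $f\in\mathcal C$. If $s>2r$, then (1) already follows from $T_n/M(b)=O_P(1)$, and no estimator has even the right order of magnitude at every $f\in\mathcal C$.

(ii) For $s=2r$, Theorems 3 and 4 give
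$$\inf_{\hat M}\ \sup_{f\in\mathcal C}\ \limsup_{n\to\infty}R_n(\hat M,f)=0,$$
and show that *the infimum is not attained*. This is the situation for the normal kernel and the unimodal class $\mathcal F_1(1,A)$.

(iii) Theorem 1 is uniform in $h$, so it applies to any data-driven bandwidth $\hat h$. Thus $\hat M_{\mathcal L}(\hat h)$ gives the realized error $\|f_{n,\hat h}-f\|^2$ up to a factor $1+O_P(n^{-3/35})$, uniformly over $\mathcal L$.

**Comparison with the usual smooth bootstrap.** Take $s=2$. Let $M_n^*$ be the estimator of Bose and Dutta with a normal auxiliary kernel and an auxiliary bandwidth $\lambda_n\to0$ with $n\lambda_n^5\to\infty$, as they require. Let $f$ be uniform on $[0,1]$. This density is log-concave but lies outside their assumptions. Plancherel's formula gives $M(b)\asymp b$, whereas
$$EM_n^*(b)\le \frac C{nb}+Cb^4\int t^4e^{-\lambda_n^2t^2}\Big(|\phi_f(t)|^2+\frac1n\Big)dt\le Cb^4\lambda_n^{-3}=o(b).$$
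Hence $M_n^*(b)/M(b)\to0$ in probability. That method uses an auxiliary scale much larger than $b$, and Taylor's uses the scale $h$. The auxiliary scale in Theorem 1 is much smaller than both.

## 3 Implementing the smooth bootstrap

The estimator $\hat M_x$ is a finite sum, since only dyadic intervals containing observations contribute. It need not be the MISE curve of any density. A true smooth bootstrap can nevertheless do as well.

**Proposition 1.** *Under Assumption B, let $\hat M$ be $\hat M_x$ or $\hat M_{\mathcal L}$. There is a data-dependent finite normal mixture $\tilde f$ such that the bootstrap MISE $M^*=M_{\tilde f}$, based on resamples of size $n$ from $\tilde f$, satisfies*
$$R_n(M^*,f)\le4R_n(\hat M,f)+4/n$$
*for every bounded density $f$.*

The mixture is chosen by minimum distance between curves, and we do not claim an efficient algorithm for finding it. Once it is found, Marron and Wand (1992) give $M^*$ in closed form for Gaussian-based kernels.

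## 4 Proofs of the theorems

Throughout, $n$ is large. Unless stated otherwise, the positive constants $c$ and $C$ depend only on $K,r,k,A$. Since $-t\phi_K'(t)$ is the Fourier transform of $K+yK'$, Assumption B gives
$$|1-\phi_K(t)|\asymp1\wedge|t|^s,\qquad|t\phi_K'(t)|\le C(1\wedge|t|^s),\qquad\phi_K,\ t\phi_K'\in L^2. \tag{2}$$
With $w=1+\phi_H=(1-\phi_K)^2-\phi_K^2/n$, we have
$$M_f(h)=\frac{\|K\|^2}{nh}+\frac1{2\pi}\int w(ht)|\phi_f(t)|^2dt. \tag{3}$$

Write $\xi(g)=n^{-1}\sum_ig(X_i)-\int gf$. For a symmetric kernel $\Psi$, Hoeffding's decomposition is
$$\frac1{n(n-1)}\sum_{i\ne j}\Psi(X_i,X_j)=\langle\Psi f,f\rangle+2\xi(\Psi f)+U(\Psi),$$
where $U(\Psi)$ is the degenerate part. If $f\le A$, then
$$E\xi(g)^2\le\frac{A\|g\|^2}n,\qquad EU(\Psi)^2\le\frac{4A}{n^2}\sup_y\int\Psi(y,z)^2dz. \tag{4}$$

We begin with four lemmas.

**Lemma 1.** *Let $f\in\mathcal D(A)$ and $B(h)=B_f(h)=\int(1\wedge|ht|^{2s})|\phi_f(t)|^2dt$. For all $h>0$,*
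$$M(h)\asymp\frac1{nh}+B(h),\qquad B(h)\ge c(1\wedge h)^{2s},\qquad M(h)\ge\frac c{n(h\wedge b)}\ge cb^{2s}.$$

*Proof of Lemma 1.* Since $|\phi_f|\le1$ and $\int|\phi_f|^2\ge2\pi/A$, we have $\int_{|t|>1/A}|\phi_f|^2\ge4/A$. This proves the second claim.

By (2), the integrated squared bias is of order $B(h)$. The integrated variance is $\|K\|^2/(nh)-\|K_h*f\|^2/n$. It is of order $1/(nh)$ when $h$ is below a small constant. For the remaining $h$, it and $1/(nh)$ are both at most $CB(h)$. This proves the first claim. The third follows because $b^{2s}=1/(nb)$. $\square$

**Lemma 2.** *Let $f\in\mathcal D(A)$, and put*
$$Z_1(h)=\mathrm{UCV}(h)+\|f\|^2+2\xi(f)-M(h),\qquad Z_2(h)=\mathrm{ISE}(h)-M(h).$$
*Then $E\sup_{h>0}Z_i(h)^2/M(h)^2\le Cb$ for $i=1,2$.*

*Proof of Lemma 2.* By Hoeffding's decomposition, both processes have the form
$$Z(h)=2\xi(g_h)+U(\Psi_h),\qquad\phi_{g_h}(t)=v(ht)\phi_f(t),$$
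where $\Psi_h$ acts by convolution. For $Z_1$, $v=w$ and $\Psi=H$. For $Z_2$, $v=-\phi_K(1-\phi_K)-\phi_K^2/n$ and $\Psi=(1-1/n)K*K$.

The paths are locally absolutely continuous. The process $hZ'(h)$ has the same form, with $tv'(t)$ in place of $v$ and $-(\Psi+y\Psi')\in L^1\cap L^2$ in place of $\Psi$. By (2), $|v(t)|+|tv'(t)|\le C\{(1\wedge|t|^s)+1/n\}$. So (4) and Lemma 1 give
$$EZ(h)^2+E\{hZ'(h)\}^2\le CM(h)/n.$$
We also have $M(h)\asymp M(u)$ for $h\in[u,2u]$, and
$$\sup_{[u,2u]}Z^2\le C\int_u^{2u}\{Z(h)^2+h^2Z'(h)^2\}\frac{dh}h. \tag{5}$$
Summing over $u=2^{-1},2^{-2},\dots$ gives
$$E\sup_{h\le1}\frac{Z(h)^2}{M(h)^2}\le\sum_u\frac C{nM(u)}\le C\sum_u\min\Big(u,\frac1{nu^{2s}}\Big)\le Cb.$$

For $h\ge1$, consider $Z_1-2\xi(f)$ and $Z_2$. Their multipliers, and those of $hZ'(h)$, have bounded $L^2$ norms. Since $|\phi_f|\le1$, the second moments in (5) are at most $C/(nh)$. Summing (5) over $u=1,2,4,\dots$ and using $E\xi(f)^2\le C/n$ gives $E\sup_{h\ge1}Z_i^2\le C/n$. Finally, $M(h)\ge c$ for $h\ge1$. $\square$

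The next lemma bounds the error of $\hat\theta(\lambda)$ in terms of
$$\Gamma(\lambda)=\sum_{|I|\le\lambda}\big(|\beta_I|^2\wedge\tau^2\big).$$

**Lemma 3.** *Let $f\in\mathcal D(A)$. There are nonrandom functions $g_\lambda$ with $\|g_\lambda\|^2\le\Gamma(\lambda)$, and an event $\Omega$ with $P(\Omega^c)\le C\log n/n$, on which, for all powers of two $\lambda\le1$,*
$$|\hat\theta(\lambda)-\|f\|^2-2\xi(f)|\le16\Gamma(\lambda)+2|\xi(g_\lambda)|+|U(\Pi_\lambda)|.$$
*Moreover, $EU(\Pi_\lambda)^2\le C/(n^2\lambda)$.*

*Proof of Lemma 3.* Let $\Omega$ be the event that $|\hat\beta_I-\beta_I|\le\tau/2$ whenever $1/n\le|I|\le1$. There are $O(\log n)$ such lengths. At each length, at most $n^3$ intervals have probability at least $n^{-3}$. The coordinates of $\psi_I(X_1)$ have variance at most $A$ and size at most $C\sqrt n$. So by Bernstein's inequality each of these intervals fails with probability at most $Ce^{-c(\log n)^2}$. With probability at least $1-1/n$, none of the other intervals of that length contains two observations, and then they satisfy $|\hat\beta_I|+|\beta_I|\le Cn^{-1/2}$. This proves the bound on $P(\Omega^c)$.

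Call an interval with $|I|\le\lambda$ *large* if $|\beta_I|\ge\tau/2$. There are finitely many large intervals, and they have $|I|\ge1/n$ because $|\beta_I|\le A|I|^{1/2}$. Put $g_\lambda=f-\Pi_\lambda f-\sum_{\rm large}\beta_I\cdot\psi_I$. Its squared norm is the contribution of the other intervals to $\Gamma(\lambda)$.

On $\Omega$ only large intervals pass the threshold. Hence $\hat\theta(\lambda)-\|f\|^2-2\xi(f)$ equals
$$U(\Pi_\lambda)-\|g_\lambda\|^2-2\xi(g_\lambda)+\sum_{\rm large}\Big[|\hat\beta_I|^21\{|\hat\beta_I|>\tau\}-|\beta_I|^2-2\beta_I\cdot(\hat\beta_I-\beta_I)\Big].$$
If $|\hat\beta_I|>\tau$, the bracket equals $|\hat\beta_I-\beta_I|^2$. Otherwise $|\beta_I|\le3\tau/2$. In both cases its absolute value is at most $4\tau^2\le16(|\beta_I|^2\wedge\tau^2)$. The last claim follows from (4) and $\int\Pi_\lambda(y,z)^2dz\le C/\lambda$. $\square$

The shape restriction enters the upper bounds through the following deterministic lemma. Its log-concave case uses a standard fact. If $f\in\mathcal L$ has distribution function $F$ and supremum $f_{\max}$, then $f\circ F^{-1}$ is concave on $(0,1)$, since its derivative is $(\log f)'\circ F^{-1}$. Consequently
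$$f(F^{-1}(u))\ge f_{\max}\min(u,1-u),\qquad\int f^2\ge\frac{f_{\max}}2,\qquad P\Big\{f(X_1)\ge\frac{f_{\max}}2\Big\}\ge\frac12. \tag{6}$$

**Lemma 4.** *Let $f\in\mathcal C$, $0<\lambda\le\Delta\le1$ with $\lambda$ a power of two, and $m\ge\tau^2$. Suppose that some smooth function $g$ satisfies*
$$\|f-g\|^2+\Delta^{2p}\|g^{(p)}\|^2+\Delta^{2p}\le m. \tag{7}$$
*Then*
$$\Gamma(\lambda)\le\begin{cases}Cm(\lambda/\Delta)^{2r-1}+C(\log n)^2\tau\sqrt m,&r\le s,\\ Cm\Delta+C(\log n)^2\tau^{4/3}m^{1/3},&r>s.\end{cases}$$

*Proof of Lemma 4.* Rounding down, we may take $\Delta$ to be a power of two. A monotone function changes sign at most once, so $\mathcal F_r(k,A)\subset\mathcal F_{r-1}(2k+1,A)$ for $r\ge2$. Hence we may assume $r\le s+1$, and $f$ has total variation at most $C$. Note that $\tau^2\le\tau^{4/3}m^{1/3}\le\tau\sqrt m$. Put $W=|f-g|+\Delta^p|g^{(p)}|$, so that $\|W\|^2\le2m$.

*Step 1: negligible intervals.* If $1\le j\le s+1$ and $f^{(j)}$ is a finite measure on $I$, then Taylor's formula and Bessel's inequality give
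$$|\beta_I|\le|I|^{j-1/2}\,|f^{(j)}|(I). \tag{8}$$
Taking $j=1$, the intervals shorter than $1/n$ contribute at most $C/n$ to $\Gamma(\lambda)$. This leaves $O(\log n)$ lengths.

Call a dyadic interval $Q$ *regular* if the closed concentric interval $3Q$, of three times its length, contains no break point. Dyadic subintervals of a regular interval are regular. At most $4k$ intervals of each length are irregular, so these contribute at most $C\tau^2\log n$.

*Step 2: regular intervals, for $f\in\mathcal F_r(k,A)$.* Let $\mu=|f^{(r)}|$. For regular $Q$, choose a smooth $\chi$ with $1_Q\le\chi\le1_{3Q}$ and $|\chi^{(j)}|\le C|Q|^{-j}$ for $j\le r$. Since $f^{(r)}$ has one sign on $3Q$,
$$\mu(Q)\le\Big|\int\chi f^{(r)}\Big|\le\Big|\int\chi^{(r)}(f-g)\Big|+\Big|\int\chi^{(r-p)}g^{(p)}\Big|.$$
The Cauchy–Schwarz inequality gives
$$e_Q:=|Q|^{2r-1}\mu(Q)^2\le C\Big(1\vee\frac{|Q|}\Delta\Big)^{2p}\int_{3Q}W^2. \tag{9}$$
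By (8) and the additivity of $\mu$, for every dyadic length $\ell\le|Q|$,
$$\sum_{I\subset Q,\ |I|=\ell}|\beta_I|\le(\ell/|Q|)^{r-1/2}e_Q^{1/2}. \tag{10}$$

Let $D=\Delta$ if $r\le s$, and $D=1$ if $r=s+1$. Each regular $I$ with $|I|\le\lambda$ lies in a maximal regular $Q$ with $|Q|\le D$.

First consider the $Q$ with $|Q|=D$. Square (10), and sum over $\ell\le\lambda$ and over $Q$. By (9) and the bounded overlap of the intervals $3Q$, the total is at most
$$C(\lambda/D)^{2r-1}(D/\Delta)^{2p}m.$$
In both cases this is bounded by the first term in the lemma.

Every other maximal $Q$ has an irregular parent, so only $O(\log n)$ of them have length at least $1/n$. For such a $Q$ and $\ell\le\lambda\wedge|Q|$, Hölder's inequality, (10) and (9) give
$$\sum_{I\subset Q,\ |I|=\ell}|\beta_I|^{2/3}\le\big\{(\ell/|Q|)^{2r-2}e_Q\big\}^{1/3}\le Cm^{1/3}.$$
The last step uses $|Q|\le\Delta$ when $r\le s$. When $r=s+1$, it uses $2r-2=2p$ and $\ell\le\Delta\wedge|Q|$. Since $|\beta_I|^2\wedge\tau^2\le\tau^{4/3}|\beta_I|^{2/3}$, these intervals contribute at most $C(\log n)^2\tau^{4/3}m^{1/3}$. This proves the lemma for $\mathcal F_r(k,A)$.

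*Step 3: the steep ends of a log-concave density.* Now let $f\in\mathcal L\cap\mathcal D(A)$, so that $r=p=2$. The right derivative $v$ of $\log f$ is nonincreasing on the interior of the support. So there are $y_-\le y_+$, possibly infinite, with the following properties:

* $f>0$ and $|v|\le1/\Delta$ on $(y_-,y_+)$;
* $f(y+u)\le e^{-u/\Delta}f(y)$ for $y>y_+$ and $u>0$, and symmetrically to the left of $y_-$.

Use the finite ones among $y_\pm$ as break points in Step 1. For $y>y_+$,
$$f(y)-2f(y+2\Delta)+f(y+4\Delta)\ge f(y)/2.$$
The left side has $L^2$ norm at most $4\|f-g\|+4\Delta^2\|g''\|$. Hence $\int_{y_+}^\infty f^2\le Cm$.

The regular intervals of length $\ell$ to the right of $y_+$ lie beyond $y_++\ell$. By monotonicity and (8) with $j=1$, they satisfy
$$\sum|\beta_I|\le\ell^{1/2}f(y_++\ell)\le\Big(\int_{y_+}^\infty f^2\Big)^{1/2}\le C\sqrt m.$$
Since $|\beta_I|^2\wedge\tau^2\le\tau|\beta_I|$, their total contribution is at most $C\tau\sqrt m\log n$. The left end is treated in the same way.

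*Step 4: the central part.* Put $q=v^2f$ on $(y_-,y_+)$ and $q=0$ elsewhere. On $(y_-,y_+)$ we have $f''=q+f\,dv\le q$ as measures, and so $|f''|\le2q-f''$. Thus, for regular $Q$ in this interval with $|Q|\le\Delta$, inequality (9) holds with $W+\Delta^2q$ in place of $W$. Step 2 then applies unchanged, provided that
$$\Delta^2\|q\|\le C\sqrt m. \tag{11}$$

To prove (11), take $y\in(y_-,y_+)$ with $v(y)<0$; the case $v(y)>0$ is symmetric. Let $u=1/|v(y)|\ge\Delta$, so that $q(y)=f(y)/u^2$. If $u>1/(4A)$, then $q(y)\le16A^2f(y)$.

Suppose that $u\le1/(4A)$. Log-concavity gives $f(z)\le f(y)e^{-(z-y)/u}$ for $z>y$. So the interval $\{f\ge f_{\max}/2\}$ lies to the left of $y+u$. By (6) its length is at least $1/(2A)\ge2u$. Its left end is therefore at most $y-u$, and unimodality gives $f\ge f(y)/2$ on $(y-u,y)$. For $z\in(y-u,y)$ it follows that
$$f(z)-2f(z+3u)+f(z+6u)\ge(\tfrac12-2e^{-2})f(y)\ge f(y)/5.$$
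Integrate over $z$ and write $f=(f-g)+g$. This gives
$$uf(y)\le C\int_{y-u}^{y+6u}\big(|f-g|+u^2|g''|\big).$$
Since $u\ge\Delta$, we obtain $\Delta^2q(y)\le CW^\sharp(y)$, where $W^\sharp$ is the Hardy–Littlewood maximal function of $W$.

Thus $\Delta^2q\le C(W^\sharp+\Delta^2f)$ everywhere. The maximal inequality $\|W^\sharp\|\le C\|W\|$ and (7) prove (11). $\square$

**A general risk bound.** Let $f\in\mathcal D(A)$ and $\gamma=\sup_{h}\Gamma(\lambda(h))/M(h)$. The values of $\lambda(h)$ are $\lambda_i=2^{-i}\lambda(b)$, $i\ge0$, and $\lambda_i\ge2^{-i-1}xb^{s/p}$. If $\lambda(h)=\lambda_i$, then $h\wedge b\le2^{1-i}b$.

Let $M_i=\inf\{M(h):\lambda(h)=\lambda_i\}$. Then $\Gamma(\lambda_i)\le\gamma M_i$, and $nM_i\ge c2^i/b$ by Lemma 1. By (4),
$$E\sup_h\frac{|\xi(g_{\lambda(h)})|}{M(h)}\le C\sum_i\Big(\frac\gamma{nM_i}\Big)^{1/2}\le C\sqrt{\gamma b}.$$
In the same way, $V=\sup_hn(h\wedge b)|U(\Pi_{\lambda(h)})|$ satisfies
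$$EV\le C\sum_i2^{-i}b\lambda_i^{-1/2}\le Cx^{-1/2}b^{1-s/(2p)}. \tag{12}$$
Lemmas 2 and 3 now show that on $\Omega$, for all $h>0$,
$$|\hat M_x(h)-M(h)|\le(16\gamma+\zeta)M(h)+\frac V{n(h\wedge b)}, \tag{13}$$
where $\zeta\ge0$ does not depend on $h$ and $E\zeta\le C(1+\sqrt\gamma)\sqrt b$. By Lemma 1,
$$R_n(\hat M_x,f)\le C\big\{\gamma+\sqrt b+x^{-1/2}b^{1-s/(2p)}\big\}. \tag{14}$$

It remains to bound $\gamma$ for $f\in\mathcal C$. Given $h$, define $g$ by $\phi_g(t)=\phi_f(t)1\{|t|\le1/h\}$. Then $\|f-g\|^2\le B(h)$ and $\Delta(h)^{2p}\le b^{2s}$. Also,
$$|\Delta(h)t|^{2p}\le b^{2s-2p}|ht|^{2p}\le b^{2s}+|ht|^{2s}.$$
By Lemma 1, condition (7) holds with $\Delta=\Delta(h)$ and $m=CM(h)$, and $\tau^2/M(h)\le Cb(\log n)^4$. So for $x\le1$, Lemma 4 gives
$$\gamma\le C\{x^{2r-1}+(\log n)^4\sqrt b\}\quad\text{if }r\le s,\qquad\gamma\le C\sqrt b\quad\text{if }r>s. \tag{15}$$

**Admissible perturbations.** Let $\varphi$ be the standard normal density. Fix a closed interval $I_0\subset(-1,1)$ of positive length on which $\varphi^{(r)}$ does not vanish, and let $\epsilon_0$ be its sign there. For a small constant $\eta>0$, call a function $d$ *admissible* if
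$$d=0\text{ off }I_0,\qquad\int d=0,\qquad|d|\le\eta,\qquad\epsilon_0d^{(r)}\ge-\eta\ \text{ as a distribution on }\mathbb R.$$
Then $\varphi+d\in\mathcal C$. Indeed, $\varphi+d\in\mathcal D(4)$, and the $r$ zeros of $\varphi^{(r)}$ serve as break points. If $r=2$, then $\varphi+d$ is positive and concave on a neighbourhood of $I_0$ and equals $\varphi$ off $I_0$, so it is log-concave.

***Proof of Theorem 2.*** The upper bounds follow from (14) and (15). In (i), the chosen $x$ gives $x^{-1/2}b^{1-s/(2r)}=x^{2r-1}=n^{-a}$, and $a<1/(4s+2)$.

*Lower bound in (i): the priors.* For a small constant $c_0\in(0,1]$, put
$$\Delta=b^{s/r},\qquad x=c_0b^{(2-s/r)/(4r-1)},\qquad\kappa=n\Delta^{2r+1}=b^{s/r-1}\le1.$$
Fix an integer $J\ge2r$, depending only on $r$ and $s$, with $x^J\le n^{-3}$.

Multiply $y_+^{r-1}/(r-1)!$ by a smooth cutoff equal to one near zero, and subtract a smooth bump. This produces a function $G$ supported in $(-1/8,1/8)$ such that $\int G=0$ and $G^{(r)}$ is the unit mass at zero plus a smooth function. Hence
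$$|\phi_G(t)|^2\le C\vartheta(t),\quad\text{where }\vartheta(t)=(1+|t|)^{-2r},\qquad|t|^r|\phi_G(t)|\to1\ \text{ as }|t|\to\infty.$$

On $[-1,1]$ take the probability densities $\nu_0=1/2$ and $\nu_1=(1\pm P_J)/2$, where $P_J$ is the Legendre polynomial. Their moments of order less than $J$ agree, so
$$|\phi_{\nu_1}(t)-\phi_{\nu_0}(t)|\le C(1\wedge|t|^J). \tag{16}$$
Choose the sign so that
$$\Lambda:=\int t^{-2r}\big(|\phi_{\nu_1}(t)|^2-|\phi_{\nu_0}(t)|^2\big)dt>0.$$
This is possible because, by the parallelogram identity, the two values of $\Lambda$ have a positive sum. Let $G_i(y)=\int G(y-xz)\nu_i(z)\,dz$. Then $G_i^{(r)}\ge-C$.

Place $N=\lfloor|I_0|/\Delta\rfloor$ disjoint cells $[y_l,y_l+\Delta)$ in $I_0$. Let $\rho$ be a smooth density supported in $(1/4,3/4)$. Take independent variables $u_l$ with density $\rho$ and $\omega_l$ uniform on $\{0,1\}$. For $i=0,1$, set
$$f_i(y)=\varphi(y)+\epsilon\Delta^r\sum_{l=1}^N\omega_l\,G_i\Big(\frac{y-y_l}\Delta-u_l\Big).$$
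If $\epsilon$ is a small constant of sign $\epsilon_0$, the perturbation is admissible. So $f_0$ and $f_1$ are random elements of $\mathcal C$.

*The priors cannot be told apart.* First observe a Poisson process of intensity $2nf_i$. Under each prior, its restrictions to different cells are independent. Within a cell, let $\ell_d$ be the likelihood ratio of the intensity $2n(\varphi+d)$ to $2n\varphi$, where $\int d=0$. Under the intensity $2n\varphi$,
$$E\,\ell_d\ell_{d'}=\exp\Big(2n\int dd'/\varphi\Big).$$
The two mixture likelihood ratios in a cell are $(1+\bar\ell_i)/2$, where $\bar\ell_i$ is the average over $u_l$ given $\omega_l=1$. Both are at least $1/2$. So the squared Hellinger distance in the cell is at most $E(\bar\ell_1-\bar\ell_0)^2$.

Let $d_{i,u}$ be the perturbation in the cell when $\omega_l=1$ and $u_l=u$. Expanding the exponential gives
$$E(\bar\ell_1-\bar\ell_0)^2=\sum_{j\ge1}\frac{(2n)^j}{j!}\int_{\mathbb R^j}\frac{\big\{\int(d_{1,u}^{\otimes j}-d_{0,u}^{\otimes j})\rho(u)\,du\big\}^2}{\varphi^{\otimes j}}\le\sum_{j\ge1}\frac{(C\kappa)^j}{j!}S_j.$$
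Here we used $\varphi\ge c$ on $I_0$ and Plancherel's formula, and
$$S_j=\int_{\mathbb R^j}|\phi_\rho(t_1+\dots+t_j)|^2\Big|\prod_{l=1}^j\phi_{G_1}(t_l)-\prod_{l=1}^j\phi_{G_0}(t_l)\Big|^2dt.$$

By (16) and the rapid decay of $\phi_\rho$, we have $S_1\le Cx^{2J}$. For $j\ge2$, telescoping bounds the squared difference of products by
$$C^j\prod_l\vartheta(t_l)\sum_l(1\wedge|xt_l|^{2J}).$$
Now $|\phi_\rho|^2\le C\vartheta$ and $\vartheta*\vartheta\le C\vartheta$. Integrating out all variables but one gives
$$S_j\le C^j\int\vartheta(t)^2(1\wedge|xt|^{2J})\,dt\le C^jx^{4r-1}.$$
Summing over the cells, the squared Hellinger distance between the two Poisson mixtures is at most
$$CN(x^{2J}+\kappa^2x^{4r-1})\le o(1)+Cc_0^{4r-1}.$$

The process has at least $n$ points with probability tending to one, and then $n$ of them chosen at random form an i.i.d. sample. Fix $c_0$ small. The two mixture laws of $(X_1,\dots,X_n)$ are then within $1/2$ in total variation.

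*The mean values of $M(b)$ differ.* We have
$$\phi_{f_i}(t)=\phi_\varphi(t)+\epsilon\Delta^{r+1}\phi_{G_i}(\Delta t)Y(t),\qquad Y(t)=\sum_l\omega_le^{\mathrm it(y_l+\Delta u_l)}.$$
Here $|EY(t)|\le N$ and $\big|E|Y(t)|^2-N/2\big|\le N^2|\phi_\rho(\Delta t)|^2$.

Insert this in (3), take expectations and subtract. By (16), the terms containing $\phi_\varphi$ or $\phi_\rho$ contribute $O(x^J)$. After the substitution $z=x\Delta t$, the remaining term is
$$\frac{\epsilon^2N\Delta^{2r+1}x^{2r-1}}{4\pi}\int w\Big(\frac{bz}{x\Delta}\Big)\,x^{-2r}\big|\phi_G(z/x)\big|^2\big(|\phi_{\nu_1}(z)|^2-|\phi_{\nu_0}(z)|^2\big)dz.$$
The integrand is dominated by $C|z|^{-2r}(1\wedge|z|^J)$. Since $x\to0$ and $b/(x\Delta)\to\infty$, the integral tends to $\Lambda$. Therefore
$$EM_{f_1}(b)-EM_{f_0}(b)\asymp b^{2s}x^{2r-1}. \tag{17}$$

*The values of $M(b)$ concentrate.* Let $\mathcal T$ be the bounded self-adjoint operator with Fourier multiplier $w(bt)$. By (3), $M_f(b)=\|K\|^2/(nb)+\langle\mathcal Tf,f\rangle$. We have $\|\mathcal T\varphi\|\le Cb^{2s}$ and $\|f_i-\varphi\|\le C\Delta^r=Cb^s$. Hence $\|\mathcal Tf_i\|\le Cb^s$ and $M_{f_i}(b)\le Cb^{2s}$.

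Let $\tilde f_i$ be obtained by redrawing $(\omega_l,u_l)$ in one cell. The resulting change in $M(b)$ is $\langle\mathcal Tf_i+\mathcal T\tilde f_i,\,f_i-\tilde f_i\rangle$. The second factor is supported in that cell and has squared norm at most $C\Delta^{2r+1}$. Since the cells are disjoint, the Efron–Stein inequality gives
$$\operatorname{Var}M_{f_i}(b)\le C\Delta^{2r+1}E\|\mathcal Tf_i\|^2\le Cb^{4s}\Delta.$$
As $\sqrt\Delta\le\sqrt b=o(x^{2r-1})$, the standard deviation is negligible compared with (17).

Now test between the two priors by comparing any estimator of $M(b)$ with the midpoint of the two means. Under one of the priors this test errs with probability at least $1/4$. So with probability at least $1/4-o(1)$, the relative error is at least $cx^{2r-1}\asymp n^{-a}$. This proves (i).

*Lower bound in (ii).* Let $d=(2b)^{-1/2}(1_{[0,b)}-1_{[b,2b)})$. Consider $\varphi+zd$ for $z=b^s$ and $z=b^s+c_0n^{-1/2}$. Both densities lie in $\mathcal F_r(r+3,4)$. Their chi-square distance is at most $Cc_0^2/n$, so for small $c_0$ the two samples are within $1/2$ in total variation.

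By scaling, $\langle\mathcal Td,d\rangle$ tends to a positive constant, while $|\langle\mathcal T\varphi,d\rangle|\le Cb^{2s}$. So the two values of $M(b)$ are of order $b^{2s}$, and their difference is of order $b^sn^{-1/2}=b^{2s}\sqrt b$. The same testing argument gives the lower bound $c\sqrt b$. $\square$

***Proof of Theorem 1.*** The lower bound follows from Theorem 2(i) with $r=s=2$ and $\mathcal C=\mathcal L\cap\mathcal D(4)$.

For the upper bound, the values of $F$ at the two sample quartiles lie in $(1/8,3/8)$ and $(5/8,7/8)$ with probability at least $1-Ce^{-cn}$. On this event, (6) gives $1/8\le\hat\sigma f_{\max}\le6$. At most six powers of two $\sigma$ satisfy these bounds. For each of them, (6) shows that the density of $X_1/\sigma$ belongs to $\mathcal L\cap\mathcal D(16)$. Relative errors are unchanged by rescaling. So the risk is at most $Ce^{-cn}$ plus the sum of six risks, each bounded by Theorem 2(i).

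By Lemma 2, $E\sup_h|\mathrm{ISE}(h)/M(h)-1|\le Cn^{-1/10}=o(n^{-3/35})$. By rescaling and (6), this holds uniformly over $\mathcal L$. Hence both bounds carry over to the ISE. $\square$

***Proof of Theorem 3.*** Here $p=r=s/2$, so (12) reads $EV\le Cx^{-1/2}$.

(i) By (15), we can fix $x$ so small that $16\gamma\le1/4$ for all $f\in\mathcal C$. By (13) and Markov's inequality, there is a constant $D_\alpha$ such that, with probability at least $1-\alpha$,
$$|\hat M_x(h)-M(h)|\le\frac{M(h)}2+\frac{D_\alpha}{n(h\wedge b)}\qquad\text{for all }h>0.$$
Take $\tilde M(h)=2\hat M_x(h)+2D_\alpha/\{n(h\wedge b)\}$ and use Lemma 1.

(ii) By (14), it suffices to show that $\gamma\to0$ for each fixed $x$ and $f\in\mathcal C$. If $f\in H^s$, then
$$\Gamma(\lambda(h))\le\|f-\Pi_{\lambda(h)}f\|^2\le C\lambda(h)^{2s}\|f^{(s)}\|^2=O(b^{4s})$$
uniformly in $h$, while $M(h)\ge cb^{2s}$. So $\gamma\to0$.

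If $f\notin H^s$, then $\inf_hM(h)/b^{2s}\to\infty$. To see this, fix $\varepsilon>0$. For $h\le\varepsilon b$ we have $M(h)\ge cb^{2s}/\varepsilon$. For $h>\varepsilon b$ we have $M(h)\ge cB(\varepsilon b)$, and $B(\varepsilon b)/b^{2s}\to\infty$ by Fatou's lemma.

Now fix $L\ge x$. Apply Lemma 4 with $\Delta=L\Delta(h)$ and the same $g$ as in the proof of (15). We have
$$|\Delta t|^{2p}\le L^sb^s|ht|^s\le L^{2s}b^{2s}+|ht|^{2s},\qquad\Delta^{2p}\le L^sb^{2s}.$$
For large $n$, $L^{2s}b^{2s}\le\inf_hM(h)$. So (7) holds with $m=CM(h)$, where $C$ does not depend on $L$. Hence $\limsup\gamma\le C(x/L)^{2r-1}$. Let $L\to\infty$. $\square$

***Proof of Theorem 4.*** Write $\varepsilon_n=n^{-4r/(4r+1)}$, so that $b^{2s}\le\varepsilon_n$. Let $G\ne0$ now be smooth and supported in $(0,1)$, with $\int G=0$, $|G|\le1$ and $|G^{(r)}|\le1$. Starting from $f_0=\varphi$, we construct densities $f_j\in\mathcal C\cap H^s$ and sample sizes $n_j$.

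Given $f_{j-1}$, let $\delta=Ln^{-2/(4r+1)}$, with $L$ to be chosen. Place $\lfloor|I_0|/\delta\rfloor$ disjoint cells $[y_l,y_l+\delta)$ in $I_0$. For signs $\omega_l=\pm1$, put
$$d=2^{-j}\eta\,\delta^r\sum_l\omega_lG\big((\cdot-y_l)/\delta\big).$$
Then $\|d\|^2\asymp4^{-j}L^{2r}\varepsilon_n$ for large $n$.

The function $d$ has a primitive of norm at most $C\delta\|d\|$, and $\delta/b\to0$. So $\int_{|t|\le1/b}|\phi_d|^2=o(\|d\|^2)$, and $B_d(b)\ge\|d\|^2$ for large $n$. Also, $\sqrt{B_g(b)}$ is a seminorm in $g$, and $B_{f_{j-1}}(b)=O(\varepsilon_n)$. By Lemma 1 we can fix $L$ so large that, for all large $n$ and all signs,
$$M_{f_{j-1}+d}(b)\ge2j\,C_{f_{j-1}}\varepsilon_n.$$

Give the signs independent uniform laws, and let $\omega'$ be an independent copy. Let $c_l\le C\delta^{2r+1}$ be the integral of $d^2/f_{j-1}$ over the $l$th cell. Under $f_{j-1}$, the likelihood ratio of the mixture has second moment
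$$E\Big(1+\sum_l\omega_l\omega_l'c_l\Big)^n\le\exp\Big(\frac{n^2}2\sum_lc_l^2\Big)\le\exp(CL^{4r+1}).$$
This is bounded in $n$. By (1) and the Cauchy–Schwarz inequality, the event $\{|T_n|>C_{f_{j-1}}\varepsilon_n\}$ has probability tending to zero under the mixture too. So for every sufficiently large $n_j$ there are signs such that $f_j=f_{j-1}+d$ satisfies, at $n=n_j$,
$$P_{f_j}\{|T_n|>M_{f_j}(b)/(2j)\}\le1/j.$$

Let $f=\lim_jf_j$. Since $\sum_j2^{-j}=1$, each $f_j-\varphi$ is admissible, and so is $f-\varphi$. Thus $f\in\mathcal C$.

By letting the sample sizes grow fast enough, we can make $\sup|f-f_j|$ as small as we wish once $n_j$ has been chosen. Make it so small that, at $n=n_j$, the sample laws under $f$ and $f_j$ are within $1/j$ in total variation and $M_f(b)\ge M_{f_j}(b)/2$. Then $P_f\{|T_n|>M_f(b)/j\}\le2/j$ at $n=n_j$. $\square$

***Proof of Proposition 1.*** Enumerate the finite normal mixtures with rational parameters as $g_1,g_2,\dots$. They are dense in $L^2$ among the square integrable densities. Put $D(g)=\sup_h|\hat M(h)/M_g(h)-1|$, and let $\tilde f$ be the first $g_j$ with $D(g_j)\le\inf_iD(g_i)+1/n$.

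By (3), $\sup_h|M_g(h)-M_f(h)|\le C\|g-f\|\,\|g+f\|$. By Lemma 1, $\inf_hM_f(h)>0$. Hence $\inf_iD(g_i)\le D(f)$, and so $D(\tilde f)\le D(f)+1/n$.

If $D(f)+1/n\le1/2$, the identity $M_{\tilde f}/M_f=(\hat M/M_f)\big/(\hat M/M_{\tilde f})$ gives
$$\sup_h|M_{\tilde f}(h)/M_f(h)-1|\le4\{D(f)+1/n\}.$$
Otherwise $4\{(1\wedge D(f))+1/n\}\ge1$. Taking expectations of the truncated errors completes the proof. $\square$
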